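# Convergence of Structure-aware Filtering by Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short, self-contained proof of the convergence theorem of Wu et al. for structure-aware filtering (SAF). It rests on one fact: a Gaussian-weighted local mean is a nondecreasing function of position. This yields the convergence criterion, with an exponential rate, without evaluating the repulsion term or knowing the shape of the output. The same fact lets us show that every solution is Gaussian, which the original argument asserts by an induction over continuous time.

**Index Terms**—Data consolidation, mean shift, repulsion, monotonicity, manifold denoising.

## 1 Introduction

We present a simple proof of the main theorem on structure-aware filtering [1, Theorem 1]. SAF moves an output density by adding a data term, which attracts it to the noisy input, and a repulsion term of strength $\mu$. Suppose the input is Gaussian with variance $\sigma^2$ and the kernels are Gaussian with variance $h^2$. The theorem says that the output remains Gaussian, and that it collapses to a Dirac impulse when $\sigma^2<\frac{1-\mu}{\mu}h^2$.

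Our idea is to compare two slopes. The data term is linear with slope $-h^2/(\sigma^2+h^2)$. The repulsion term has slope at most $\mu$, *whatever the output is*. The hypothesis says exactly that these two numbers have a negative sum, so any two output points approach each other exponentially fast.

In summary, our contribution is to reduce convergence to this comparison, and to reuse it for a complete proof that the output stays Gaussian. We need only calculus, the basic theory of ordinary differential equations, and Gronwall's inequality. No result of the papers discussed below is assumed.

## 2 Related Work

The closest work is the proof of Wu et al. [1]. They evaluate both terms on Gaussians, observe that the velocity is linear, and conclude by induction on time. Their observation is the basis of our Step 2. Carreira-Perpiñán [2] had used the same linearity for blurring mean shift. Castin et al. [3, Appendix B] use it to derive Gaussian solutions of drifting models [4], whose velocity for Gaussian kernels is that of SAF with $\mu=1$.

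Exhibiting a Gaussian solution does not exclude other solutions. The difficulty is that the denominator in mean shift is not bounded away from zero. Ganguly and Sengupta [5] prove well-posedness of the attractive flow, without a data term, for all initial laws with finite first moment. They use a decomposition into cubes, a logarithmic modulus of continuity, and Euler approximations. They also credit Smart et al. [6, Lemma E.18] with an integrated estimate of the velocity against a Gaussian reference. The estimate in our Step 3 is of that type, and we claim no priority for it.

The monotonicity we use is classical. It comes from the identity of Hatsell and Nolte [7] between the derivative of a conditional mean and a conditional variance. Contraction from a one-sided slope bound is standard for differential equations, and uniqueness by coupling trajectories goes back to Dobrushin [8].

## 3 Method

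We first write SAF in terms of local means (Section 3.1) and prove the theorem (Section 3.2). We then treat unit time steps (Section 3.3) and compare with earlier proofs (Section 3.4).

### 3.1 SAF and Local Means

Fix $\sigma,h,\mu>0$. Let $G_{0,s^2}$ be the centered Gaussian density with variance $s^2$, and let $w(u)=e^{-u^2/(2h^2)}$. For a random variable $X$ with an arbitrary law $f$, define the local mass and the local mean

$$Z_f(z)=\mathbb E\,w(X-z),\qquad m_f(z)=\frac{\mathbb E\,[X\,w(X-z)]}{Z_f(z)}.$$

The decay of $w$ makes both smooth and permits differentiation under the expectation. With input $f_p=G_{0,\sigma^2}$ and output $f_t=f_x(\cdot,t)$, the SAF velocity is

$$v(z,t)=\big(m_{f_p}(z)-z\big)-\mu\big(m_{f_t}(z)-z\big).\tag{1}$$

The signs are those of Equation (4) and of the update rule in [1].

An *SAF flow* is a random $C^1$ path $X_t$ with $\dot X_t=v(X_t,t)$, where $f_t$ is the law of $X_t$. This is the trajectory form of the continuity equation $\partial_tf_t+\partial_z(f_tv)=0$. We verify the standard equivalence of the two forms after the proof.

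### 3.2 Theoretical Analysis

In all calculations we take $h$ as the unit of length, so that $h=1$. We need two properties of local means.

First, $m_f(z)$ is the mean of the probability law proportional to $e^{zy}e^{-y^2/2}f(dy)$. By the quotient rule, its derivative is the variance of that law. Hence

$$m_f'(z)\ge0\quad\text{for every }f.\tag{2}$$

Second, for $g=G_{0,s^2}$ and $c=s^2/(1+s^2)$, the identity $\frac{y^2}{s^2}+(y-z)^2=\frac{(y-cz)^2}{c}+\frac{z^2}{1+s^2}$ gives

$$m_g(z)=\frac{s^2}{1+s^2}\,z,\qquad Z_g(z)=\sqrt{2\pi}\,G_{0,1+s^2}(z).\tag{3}$$

#### 3.2.1 One-dimensional Case

**Theorem 1.** *Let $X_0$ have density $f_p=G_{0,\sigma^2}$, and put $\gamma=\frac{h^2}{\sigma^2+h^2}-\mu$. There is an almost surely unique SAF flow starting at $X_0$. For all $t\ge0$ it satisfies*

$$f_t=G_{0,\omega(t)^2}\quad\text{with}\quad 0<\omega(t)\le\sigma e^{-\gamma t}.$$

*In particular, if*

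$$\sigma^2<\frac{1-\mu}{\mu}\,h^2,\tag{4}$$

*that is, if $\gamma>0$, then $\omega(t)\to0$ and $f_t$ converges weakly to the Dirac impulse at $0$.*

*Proof.* Applying (3) to the data term and then using (2), we find that every SAF flow satisfies

$$v(z,t)=-\gamma z-\mu\,m_{f_t}(z),\qquad \partial_zv\le-\gamma.\tag{5}$$

*Step 1: Contraction.* By (5), any two trajectories obey $\frac{d}{dt}(x_t-\tilde x_t)^2\le-2\gamma(x_t-\tilde x_t)^2$, so

$$|x_t-\tilde x_t|\le e^{-\gamma t}|x_0-\tilde x_0|.\tag{6}$$

A variance is half the mean squared distance between two independent samples. The standard deviation of $f_t$ is therefore at most $\sigma e^{-\gamma t}$.

*Step 2: A Gaussian flow.* Let $s(t)$ solve

$$\dot s=-\gamma s-\mu\frac{s^3}{1+s^2},\qquad s(0)=\sigma.\tag{7}$$

The right side is globally Lipschitz and vanishes at $0$, so $s(t)$ exists and is positive for all $t$. The path $Y_t=s(t)X_0/\sigma$ has law $g_t=G_{0,s(t)^2}$, and (3) gives $\dot Y_t=-\gamma Y_t-\mu\,m_{g_t}(Y_t)$. Thus $Y_t$ is an SAF flow.

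*Step 3: There is no other flow.* Let $X_t$ be any SAF flow starting at $X_0$, and fix $T>0$. Comparing $X_t$ with one fixed trajectory in (6) shows that $M=\sup_{t\le T}\mathbb E|X_t|$ is finite. So $\delta(t)=\mathbb E|X_t-Y_t|$ is bounded on $[0,T]$. We now omit the index $t$.

We have $\dot X-\dot Y=v(X)-v(Y)+\mu(m_g-m_f)(Y)$, and $\partial_z v\le-\gamma\le\mu$. Hence, for almost every $t$,

$$\tfrac{d}{dt}|X-Y|\le\mu|X-Y|+\mu\,|m_g(Y)-m_f(Y)|.\tag{8}$$

To bound the last term, fix $z$ and let $R,\tilde R$ be independent copies of $|X-z|$. Since $w$ decreases on $[0,\infty)$, we have $\mathbb E[(R-\tilde R)(w(R)-w(\tilde R))]\le0$. This is Chebyshev's inequality $\mathbb E[Rw(R)]\le\mathbb ER\;\mathbb Ew(R)$, and it gives

$$|m_f(z)-z|\le\mathbb E|X-z|\le M+|z|.\tag{9}$$

Consider $\varphi(y)=(y-m_f(z))\,w(y-z)$. Both $uw(u)$ and $w(u)$ are $1$-Lipschitz, so by (9) the function $\varphi$ is $(1+M+|z|)$-Lipschitz. Also $\mathbb E\varphi(X)=0$ by the definition of $m_f$. Therefore

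$$Z_g(z)\,|m_g(z)-m_f(z)|=|\mathbb E\varphi(Y)-\mathbb E\varphi(X)|\le(1+M+|z|)\,\delta.$$

Multiply by $g/Z_g$, which equals $(1+s^2)\,G_{0,s^2(1+s^2)}$ by (3), and integrate over $z$. As $s$ is bounded on $[0,T]$, we get $\mathbb E|m_g(Y)-m_f(Y)|\le C\delta$ with one constant $C$ for this interval.

Integrating (8) and taking expectations now yields $\delta(t)\le\mu(1+C)\int_0^t\delta(r)\,dr$. By Gronwall's inequality $\delta=0$. Since the paths are continuous and $T$ is arbitrary, $X=Y$ almost surely. □

*Remark.* The law of an SAF flow solves the continuity equation by the chain rule. Conversely, let $f_t$ be a weakly continuous curve of probability measures that solves it in the sense of distributions. Then $v$ and $\partial_zv$ are jointly continuous, and (5) prevents trajectories from escaping in finite forward time. So the maps $\Phi_{t,T}$ that move points from time $t$ to time $T\ge t$ are defined on $\mathbb R$, strictly increasing, and $C^1$ in $(z,t)$.

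Take a smooth $\psi$ with compact support in the open interval $\Phi_{0,T}(\mathbb R)$. The function $\psi(\Phi_{t,T}(z))$ has compact support in $\mathbb R\times[0,T]$ and is constant along trajectories. Testing the equation with it gives $\int\psi\,df_T=\mathbb E\,\psi(\Phi_{0,T}(X_0))$. Hence $f_T$ agrees with the law of $\Phi_{0,T}(X_0)$ on that interval, and then everywhere, since both have mass one. Theorem 1 thus covers all such weak solutions.

#### 3.2.2 Hyperplanes

For a hyperplane of codimension $d$, the setting of [1] has densities that are constant in the tangential directions. The tangential velocity vanishes by symmetry, and the tangential integrals cancel from the normal velocity. What remains is (1) in $\mathbb R^d$ with an isotropic Gaussian input.

The proof carries over with three changes. The Jacobian of $m_f$ is a covariance matrix, so (5) gives $\langle v(z)-v(\tilde z),z-\tilde z\rangle\le-\gamma\|z-\tilde z\|^2$. The map $uw(u)$ is $1$-Lipschitz because its Jacobian is $(I-uu^T)w(u)$. Finally, $g/Z_g$ is a product of $d$ one-dimensional factors. So the output remains an isotropic Gaussian in the normal directions, with $\omega(t)\le\sigma e^{-\gamma t}$.

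### 3.3 SAF with Unit Time Steps

The implementation in [1] iterates $z\mapsto z+v(z,t)$, and the theorem also holds in that reading. If $f_t=G_{0,\omega^2}$, then by (3) and (5) the update multiplies $z$ by $1-\gamma-\mu\omega^2/(1+\omega^2)$. This factor lies between $\sigma^2/(1+\sigma^2)$ and $1-\gamma$. By induction over the integers, every iterate is Gaussian with $0<\omega(t)\le(1-\gamma)^t\sigma$.

### 3.4 Comparison with Earlier Proofs

In [1], convergence depends on the Gaussian shape, a closed form for the repulsion term, and a time-dependent scaling factor. Step 1 needs none of these, only the fact that a variance is nonnegative. Step 2 replaces the induction over real $t$, which is not valid as it stands, by a substitution.

If uniqueness of the flow is taken for granted, as in [1], the proof ends after these two steps. Step 3 has no counterpart there, and it is the reason our full proof is longer than the printed original. It takes the place of a general well-posedness theory such as [5], which would first have to be adapted to SAF. Monotonicity lets us evaluate the velocity error along the Gaussian flow, where the denominator is explicit. A linear Gronwall inequality then suffices, with no spatial decomposition, logarithmic modulus, or approximation scheme.

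## 4 Results

Here we record three further consequences of the approach. The input density is Gaussian throughout.

### 4.1 Different Initializations

Let $X_t$ be an SAF flow with any initial law such that $\mathbb E|X_0|<\infty$, for example a finite set of output points. Equation (5) still holds, and we write it as

$$\dot X_t=-(\gamma+\mu)X_t+\mu\big(X_t-m_{f_t}(X_t)\big).$$

For an independent copy $\tilde X_t$, the first inequality in (9) together with (6) gives

$$\mathbb E|X_t-m_{f_t}(X_t)|\le\mathbb E|X_t-\tilde X_t|\le2e^{-\gamma t}\,\mathbb E|X_0|.$$

Variation of constants yields $\mathbb E|X_t|\le2e^{-\gamma t}\,\mathbb E|X_0|$. So (4) forces convergence to the Dirac impulse at $0$ from every such initialization.

### 4.2 Different Repulsion Kernels

Wu et al. observe experimentally that their criterion also predicts the behavior of median repulsion, which uses the weight $w(u)/\|u\|$. In the hyperplane setting, take any positive radial repulsion weight that does not increase with distance, and let $\hat m$ be the corresponding local mean. Assume that a flow exists, that its weighted integrals converge, and that its density is even in a normal coordinate $z_i$.

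Pair each point $y$ with its mirror image in that coordinate. The one on the same side as $z$ is closer to $z$, so it has at least as much weight. Hence $z_i\hat m_i(z)\ge0$, and

$$z_iv_i=-\gamma z_i^2-\mu z_i\hat m_i(z)\le-\gamma z_i^2.$$

Every trajectory thus satisfies $|z_i(t)|\le e^{-\gamma t}|z_i(0)|$. This statement is conditional, since we do not prove existence or symmetry of the flow for these kernels.

### 4.3 Different Parameter Values

In the original units, the right side of (7) has the sign of $\mu(\sigma^2+h^2)-h^2-s^2$. Since $\omega=s$, the variance converges monotonically, with

$$\lim_{t\to\infty}\omega(t)^2=\max\{0,\ \mu(\sigma^2+h^2)-h^2\}.$$

The output in Theorem 1 therefore collapses if and only if $\sigma^2\le\frac{1-\mu}{\mu}h^2$.

## 5 Conclusions

We have proved the SAF convergence theorem at full strength from the slope bound $\partial_zv\le-\gamma$, together with uniqueness and an exponential rate. The proof shows that the criterion does not depend on the output being Gaussian. It says that the data term brings points together faster than repulsion can separate them.
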